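\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{Problem}{Verification Problem}
\newtheorem*{Hypothesis}{Hypothesis H}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\imb}{\operatorname{imb}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Search}{\operatorname{Search}}

\begin{document}

\title{Tamper-Tolerant Diagnosability of Discrete Event Systems: Verification Linear in the Budget and a Conditional Dichotomy for Attack Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diagnosability of a finite automaton, free of unobservable cycles, whose observations may be altered by deletions, insertions, and substitutions of total cost at most $C$. Li, Hadjicostis, Wu, and Li decide this property with a verifier of $O(n^2C^2)$ states, where $n$ is the number of plant states. We decide it in time $O(n\mu(C+1))$, where $\mu$ is the size of the plant with the attacks attached; $\mu=O(n)$ for deterministic plants over a fixed alphabet. We then identify a class of cost tables, called balanced, for which time $O(n\mu W^2)$ suffices whatever the budget, where $W$ is the largest integer cost of a single attack. Every metric table is balanced. Finally, we prove lower bounds that match in $n$ and $C$. They assume that satisfiability of CNF formulas of unbounded clause width, or merely of branching programs, admits no exponential improvement over exhaustive search. Under this hypothesis, for every fixed table that leaves five events untouched, verification for deterministic plants has time exponent exactly $2$ if the table is balanced and exactly $4$ if it is not.
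\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ault} diagnosis uses a model of a system and a stream of sensor readings to determine whether a hidden failure has taken place. For discrete event systems modeled by finite automata, the basic requirement is diagnosability: every fault must be revealed within a bounded number of further events \cite{sampath}. This requirement can be tested in polynomial time with a verifier, which runs two copies of the plant on the same observations \cite{jiang,yoo}.

Readings that travel over a network may be lost or forged. The study in \cite{carvalho} treats diagnosis under intermittent losses, and the work in \cite{wakaiki} designs supervisors that withstand corrupted observations. Our starting point is the model of Li, Hadjicostis, Wu, and Li \cite{li}, in which each deletion, insertion, or substitution has a positive cost and the attacker has a budget $C$. Their main verification theorem characterizes tamper-tolerant diagnosability of an $n$-state plant through a verifier with $O(n^2C^2)$ states. They also compute the least budget $C_{\min}$ that destroys diagnosability in time $O(n^8W^4|\Sigma|)$, where $W$ is the largest cost of one attack and $\Sigma$ is the alphabet. Later work addresses decentralized diagnosis \cite{liecc}, unbounded attacks \cite{liwodes}, and the detection of tampering \cite{liaut}. To our knowledge, the quadratic dependence on $C$ has not been improved, and it has not been determined when any dependence on $C$ is needed.

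The problem is also related to error correction. A code corrects $C$ unit-cost edits exactly when its edit distance exceeds $2C$ \cite{levenshtein,kari}, and the edit distance between two automata is a shortest-path computation \cite{mohri}. For general costs this reasoning fails, because an edit cannot always be moved from one string to the other. One then faces a path problem with two separate budgets.

Let $\mu$ be the size of the plant with the attacks attached (Definition~\ref{def:corrupted}). Over a fixed alphabet, $\mu$ is linear in the size of the plant. For plants without unobservable cycles, this paper makes three contributions.

1) Verification takes time $O(n\mu(C+1))$, and $C_{\min}$ can be computed in time $O(n^3\mu W)$ (Theorem~\ref{thm:linear}). For deterministic plants over a fixed alphabet, these bounds are $O(n^2(C+1))$ and $O(n^4W)$.

2) For \emph{balanced} cost tables, both tasks take time $O(n\mu W^2)$, independently of $C$ (Theorem~\ref{thm:balanced}). Balance is checked on the table alone, and all metric tables have it.

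3) For \emph{every} fixed unbalanced table with five events that cannot be tampered with, the bound $n^2C$ for deterministic plants has the optimal exponent throughout the range $C\le n^2$ (Theorem~\ref{thm:lower}). Hence balance separates the tables of exponent $2$ from those of exponent $4$ (Corollary~\ref{cor:dichotomy}). These lower bounds are conditional on Hypothesis~H of Section~\ref{sec:prelim}, which concerns the satisfiability of branching programs.

The first result adapts classical dynamic programming for constrained paths \cite{joksch} and the interleaved product of Chistikov and Rino \cite{chistikov}. The second and third are the main results. The second uses an exchange argument of the kind found in proximity theorems for integer programs \cite{ew}. The closest predecessor of the third is the lower bound for bicriteria paths in \cite{abhs}, which uses growing edge weights, whereas a fixed table supplies only constant ones. Our reduction borrows the division of memory between automata \cite{kozen,wehar}, the use of path length to remember a starting point \cite{potechin}, Behrend's convexity argument \cite{behrend} (also exploited in \cite{abhs}), and the encoding of a pair of numbers by an arithmetic progression \cite{rs}.

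\section{Background and Preliminaries}\label{sec:prelim}

A plant is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with $n=|X|$. The alphabet is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and $\Sigma_f\subseteq\Sigma_{uo}$ is the set of faults. The projection of a run is its sequence of observable events. As in \cite{li}, we assume throughout that $G$ has no cycle of unobservable transitions. A plant is \emph{live} if every state has an outgoing transition. The empty string is $\varepsilon$, and we write $\Sigma_\varepsilon=\Sigma_o\cup\{\varepsilon\}$ and $[R]=\{0,\dots,R-1\}$.

\begin{definition}
A \emph{cost table} is a map $w:\Sigma_\varepsilon\times\Sigma_\varepsilon\to\mathbb N\cup\{\infty\}$ with $w(a,z)=0$ if and only if $a=z$. The entry $w(a,z)$ is the cost of turning $a$ into $z$, and $\infty$ marks an unavailable attack. Thus $w(a,\varepsilon)$ is a deletion cost and $w(\varepsilon,z)$ an insertion cost. Let $W$ be the maximum of $1$ and the finite entries. An event $\pi\in\Sigma_o$ is \emph{protected} if $w(\pi,z)=w(z,\pi)=\infty$ for all $z\ne\pi$.
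\end{definition}

\begin{definition}\label{def:corrupted}
The \emph{corrupted automaton} \cite{li} has state set $X$ and the following \emph{moves}.
\begin{enumerate}
\item Each unobservable transition gives a move with output $\varepsilon$ and cost $0$. It is \emph{faulty} if its event is in $\Sigma_f$.
\item Each transition labeled $a\in\Sigma_o$ gives, for every $z\in\Sigma_\varepsilon$ with $w(a,z)<\infty$, a move with output $z$ and cost $w(a,z)$.
\item Each state has, for every $z\in\Sigma_o$ with $w(\varepsilon,z)<\infty$, a loop with output $z$ and cost $w(\varepsilon,z)$.
\end{enumerate}
A move with output $\varepsilon$ is \emph{silent}. We let $\mu$ be $n$ plus the number of moves. A \emph{tampered run} is a finite path of moves starting in $X_0$; outputs are concatenated and costs are added along it.
\end{definition}

\begin{definition}\label{def:diag}
The plant is \emph{$C$-constrained tamper-tolerant diagnosable}, or \emph{$C$-diagnosable}, if there is an $\ell\in\mathbb N$ with the following property. No tampered run of cost at most $C$ that has at least $\ell$ moves after a faulty move has the same output as a fault-free tampered run of cost at most $C$.
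\end{definition}

Deletions are read here as silent moves, and $\Sigma_f$ is one fault class, as in the verifier of \cite{li}. The modified plant of \cite{li} admits total cost $C+1$, so the parameter used there differs from ours by one.

\begin{Problem}
Given $G$, $w$, and $C\in\mathbb N$, decide whether $G$ is $C$-diagnosable. Equivalently, decide whether $C<C_{\min}$, where $C_{\min}$ is the least budget for which diagnosability fails, or $\infty$ if there is none.
\end{Problem}

For a pair $(l,r)$ of left and right costs, define its \emph{weight} $\wt=l+r$, its \emph{imbalance} $\imb=l-r$, and its \emph{price}
\begin{equation}\label{eq:price}
\pr=\max\{l,r\}=\tfrac12\bigl(\wt+|\imb|\bigr).
\end{equation}
We apply these terms to any object that carries a cost pair.

\begin{example}\label{ex:basic}
Let the plant generate the prefixes of $\sigma_f a^pb^q\sharp^*$ and $b^pa^q\sharp^*$, where $\sigma_f$ is a fault. Suppose that the only attack is $w(a,b)=1$. To produce a common output, the faulty run pays for the first $p$ positions and the fault-free run pays for the next $q$, so $C_{\min}=\max\{p,q\}$. If also $w(b,a)=1$, the runs can pay alternately, and $C_{\min}=\lceil(p+q)/2\rceil$.
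\end{example}

Running times refer to a random-access machine whose words can hold a cost. They omit a one-time $O(|\Sigma_o|^3)$ preprocessing of the table.

A \emph{branching program} on $V$ Boolean variables is an acyclic graph with a start node, an accepting sink, and a rejecting sink. Every node other than a sink queries one variable and has one outgoing edge for each answer. It is \emph{satisfiable} if some assignment leads to the accepting sink.

\begin{Hypothesis}
There is no $\theta<1$ for which satisfiability of branching programs with $V$ variables and $m\ge V$ nodes can be decided in time $2^{\theta V}m^{O(1)}$.
\end{Hypothesis}

Branching programs were proposed as a source of such hardness in \cite{ahvw}. A CNF formula converts into a branching program of linear size. Hence H follows from the same statement for CNF formulas of unbounded clause width, called Weak SETH in \cite{kundu}. We do not use the bounded-width Strong Exponential Time Hypothesis, which was reported false in 2026. That refutation is not known to rule out Weak SETH \cite{kundu}.

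\section{Verification with a Single Cost Counter}

In this section, we remove both accumulated costs from the states of the verifier. One counter is then added back, and the other is replaced by a shortest-path distance.

\begin{definition}
The verifier $\mathcal V$ has \emph{main states} $(x,f,y)\in X\times\{N,F\}\times X$ and \emph{auxiliary states} $(x,f,y,z)$ with $z\in\Sigma_o$. Its initial states form $X_0\times\{N\}\times X_0$. A move of cost $c$ yields the following edges.
\begin{enumerate}
\item A silent move $x\to x'$ yields $(x,f,y)\to(x',f',y)$ with cost pair $(c,0)$. Here $f'=F$ if the move is faulty, and $f'=f$ otherwise.
\item A silent nonfaulty move $y\to y'$ yields $(x,f,y)\to(x,f,y')$ with cost pair $(0,c)$.
\item A move $x\to x'$ with output $z\ne\varepsilon$ yields $(x,f,y)\to(x',f,y,z)$ with cost pair $(c,0)$.
\item A move $y\to y'$ with output $z\ne\varepsilon$ yields $(x,f,y,z)\to(x,f,y')$ with cost pair $(0,c)$.
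\end{enumerate}
Only auxiliary states that are entered by an edge are kept. An \emph{ending state} is a main state with label $F$ on a nonempty cycle of cost $(0,0)$. A \emph{confusing path} leads from an initial state to an ending state.
\end{definition}

This is the modified verifier of \cite{li}, with independent silent moves and with outputs interleaved as in \cite{chistikov}. Each move yields at most $4n$ edges, so $\mathcal V$ has size $O(n\mu)$. The ending states are found in linear time from the strongly connected components of the zero-cost subgraph.

\begin{proposition}\label{prop:paths}
The plant is not $C$-diagnosable if and only if there is a confusing path of price at most $C$. If $C_{\min}$ is finite, then $C_{\min}\le 2n^2W$.
\end{proposition}

\begin{proof}
($\Leftarrow$) On a zero-cost cycle, all silent moves are unobservable transitions of $G$. Since $G$ has no unobservable cycle, the cycle visits an auxiliary state, and both copies move along it. Follow the confusing path and then repeat the cycle. This gives a faulty and a fault-free tampered run with equal outputs, costs at most $C$, and arbitrarily many moves after the fault.

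($\Rightarrow$) Take two runs that violate Definition~\ref{def:diag} for $\ell=n^2(2C+1)+1$. Merge them into a path of $\mathcal V$, executing the pending silent moves of both runs before each common output and at the end. Just before each left move that follows the fault, record the main state and the accumulated weight. There are at most $n^2(2C+1)$ possible records, so two coincide. The path between them has cost $(0,0)$, so the recorded state is an ending state. It is reached at price at most $C$.

Finally, deleting cycles from a confusing path does not raise its price. The remaining path visits at most $2n^2$ main states, and each side pays at most $W$ between consecutive ones.
\end{proof}

For integers $B$ and $\Delta$, consider the confusing paths of weight at most $2B$ all of whose prefixes have $|\imb|\le\Delta$. Let $\Search(B,\Delta)$ be their least price, or $\infty$ if there are none.

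To compute it, form a graph on the pairs $(q,D)$, where $q$ is a state of $\mathcal V$ and $|D|\le\Delta$. An edge $q\to q'$ with cost pair $(l,r)$ gives an edge from $(q,D)$ to $(q',D+l-r)$ of length $l+r$, whenever both vertices exist. The sources are the pairs $(q_0,0)$ with $q_0$ initial. Dijkstra's algorithm with buckets $0,\dots,2B$ \cite{dial} finds all distances up to $2B$ in time
\begin{equation}\label{eq:time}
O\bigl(n\mu(\Delta+1)+B\bigr).
\end{equation}
By \eqref{eq:price}, $\Search(B,\Delta)$ is the minimum of $(\operatorname{dist}(q,D)+|D|)/2$ over the vertices so reached with $q$ an ending state.

\begin{algorithm}[htb]
\caption{Verification and least confusing budget}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G$, $w$, and $C\in\mathbb N\cup\{\infty\}$.
\ENSURE $C_{\min}$, or the report that $C_{\min}>C$.
\STATE Build $\mathcal V$; if no ending state is reachable, return $\infty$.
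\FOR{$B=1,2,4,\dots$}
\STATE If $\Search(B,B)\le B$, return this value.
\STATE If $B\ge C$, report $C_{\min}>C$ and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linear}
For every cost table, Algorithm~\ref{alg} decides $C$-diagnosability in time $O(n\mu(1+\min\{C,C_{\min}\}))$. With $C=\infty$, it computes $C_{\min}$ in time $O(n^3\mu W)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:paths} gives $\Search(B,B)\ge C_{\min}$. If $C_{\min}\le B$, every prefix of an optimal path has both costs in $[0,B]$, so equality holds. The loop therefore stops, with a correct answer, at the first $B\ge\min\{C,C_{\min}\}$. The times \eqref{eq:time} form a geometric sum. The second claim follows because the loop is entered only when $C_{\min}\le2n^2W$.
\end{proof}

\section{Verification under Balanced Costs}

With the second table of Example~\ref{ex:basic}, the imbalance never needs to exceed one. In this section, we describe the tables for which a bounded imbalance always suffices.

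\begin{definition}
A \emph{column} is a triple $(a,z,b)\in\Sigma_\varepsilon^3$, other than $(\varepsilon,\varepsilon,\varepsilon)$, whose cost pair $(w(a,z),w(b,z))$ is finite. An \emph{alignment} of strings $(u,v)$ is a sequence of columns whose first entries spell $u$ and whose third entries spell $v$. Its cost pair is the sum over its columns. An alignment of least weight is \emph{lightest}.
\end{definition}

\begin{definition}
A cost table is \emph{balanced} if every pair $(a,b)\in\Sigma_\varepsilon^2$ that has an alignment has a lightest alignment with $\imb\le0$.
\end{definition}

Applying the condition to $(b,a)$ shows that $(a,b)$ then also has a lightest alignment with $\imb\ge0$. A lightest alignment contains no column $(\varepsilon,z,\varepsilon)$. For $(a,b)$ it thus consists of at most one column, or of independently chosen columns for $(a,\varepsilon)$ and $(\varepsilon,b)$. Hence balance can be tested in time $O(|\Sigma_o|^3)$.

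\begin{example}\label{ex:tables}
Call $w$ \emph{metric} if it is symmetric and satisfies the triangle inequality on $\Sigma_\varepsilon$, with infinite entries allowed. Every alignment of $(a,b)$ then has weight at least $w(a,b)$. For $a\ne b$, the column $(a,a,b)$ attains this weight with negative imbalance. So metric tables are balanced.

A symmetric table in which every available attack costs one is also balanced, even if it is not metric. Indeed, a column of positive imbalance has the form $(a,b,b)$ and can be replaced by $(a,a,b)$.

A table whose attacks are a nonempty set of deletions, a nonempty set of insertions, or a single substitution is unbalanced. Symmetry alone is not enough either. If the only attacks are $w(a,z)=w(z,a)=2$ and $w(b,z)=w(z,b)=1$, the only alignment of $(a,b)$ has cost pair $(2,1)$.
\end{example}

\begin{proposition}\label{prop:align}
Consider a path of $\mathcal V$ from an initial state to a main state $q$, and let $u,v$ be the projections of its two underlying plant runs. Then $(u,v)$ has an alignment with the cost pair of the path. Conversely, every alignment $A$ of $(u,v)$ yields a path from the same initial state to $q$ with the cost pair of $A$. The imbalance of each prefix of this path is within $W$ of that of a prefix of $A$.
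\end{proposition}

\begin{proof}
A left deletion gives a column $(a,\varepsilon,\varepsilon)$, and a right deletion gives $(\varepsilon,\varepsilon,b)$. The two edges through an auxiliary state give a column $(a,z,b)$ with $z\ne\varepsilon$. All other edges are free. This proves the first claim.

For the converse, keep the two plant runs and process the columns of $A$ in order. Before each column, and after the last, execute the pending unobservable transitions of both runs. Realize a column with $z\ne\varepsilon$ by two edges through an auxiliary state, and a column with $z=\varepsilon$ by one or two deletions. The path ends at $q$ because the plant runs are unchanged. An unfinished column contributes one edge, of cost at most $W$.
\end{proof}

Choosing lightest alignments greedily keeps the imbalance small, but it may miss the least price. The next proof shows that $O(W)$ corrections recover the exact optimum, however long the strings are.

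\begin{proposition}\label{prop:window}
Let $w$ be balanced. If $(u,v)$ has an alignment, then it has one of least price all of whose prefixes satisfy $|\imb|\le28W^2$.
\end{proposition}

\begin{proof}
Let $o_1\cdots o_T$ be an alignment of least price, with $o_i=(a_i,z_i,b_i)$. For $i=1,\dots,T$, choose a lightest alignment $g_i$ of $(a_i,b_i)$. Take $\imb(g_i)\le0$ if $\imb(g_1\cdots g_{i-1})>0$, and $\imb(g_i)\ge0$ otherwise. Since
\[
|\imb(g_i)|\le\wt(g_i)\le\wt(o_i)\le2W,
\]
we have $|\imb(g_1\cdots g_i)|\le2W$ for all $i$.

For $J\subseteq\{1,\dots,T\}$, let $A_J$ be the alignment of $(u,v)$ whose $i$th piece is $o_i$ if $i\in J$ and $g_i$ otherwise. The full index set gives the least price. Fix a smallest $J$ that does so, and put $d_i=\imb(o_i)-\imb(g_i)$, so that $|d_i|\le3W$.

We have $\wt(A_J)\ge\wt(A_\emptyset)$ and $\pr(A_J)\le\pr(A_\emptyset)$. By \eqref{eq:price}, $|\imb(A_J)|\le|\imb(A_\emptyset)|\le2W$, and therefore
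\begin{equation}\label{eq:total}
\Bigl|\sum_{i\in J}d_i\Bigr|\le4W.
\end{equation}
Moreover, no nonempty $J'\subseteq J$ has $\sum_{i\in J'}d_i=0$. Otherwise $A_{J\setminus J'}$ would have the same imbalance as $A_J$ and no larger weight, contrary to the choice of $J$.

Now order the numbers $d_i$, $i\in J$, as follows. Take a positive one when the current sum is at most zero, and a negative one when it is positive. While this is possible, the sums stay in $[-3W,3W]$. Once it is impossible, the remaining numbers have a common sign, and the sums move monotonically to the total. By \eqref{eq:total}, all $|J|+1$ partial sums are integers in $[-4W,4W]$. They are distinct, since no nonempty subset sums to zero. Hence $|J|\le8W$.

Return to the original order. A prefix of $A_J$ that ends between two pieces has $|\imb|\le2W+8W\cdot3W$. An unfinished piece adds at most $2W$, and $24W^2+4W\le28W^2$.
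\end{proof}

\begin{theorem}\label{thm:balanced}
If $w$ is balanced, then
\begin{equation}\label{eq:balanced}
C_{\min}=\Search(2n^2W,\,29W^2),
\end{equation}
and this value can be computed in time $O(n\mu W^2)$. Furthermore, $C$-diagnosability can be decided in time $O(n\mu(1+\min\{C,C_{\min},W^2\}))$.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:balanced} is at least $C_{\min}$. Suppose that $C_{\min}$ is finite, and take a confusing path of that price. By Propositions~\ref{prop:align} and~\ref{prop:window}, its ending state is also reached by a path of price at most $C_{\min}$ whose prefixes have $|\imb|\le28W^2+W\le29W^2$. This path has weight at most $2C_{\min}\le4n^2W$, which proves \eqref{eq:balanced}. The time bound follows from \eqref{eq:time} and $\mu\ge n$.

For the last claim, run Algorithm~\ref{alg} and switch to \eqref{eq:balanced} as soon as $B\ge29W^2$.
\end{proof}

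The factor $W^2$ cannot be replaced by a polynomial in $\log W$ unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}
If the alphabet and table are part of the input and numbers are written in binary, deciding $C$-diagnosability is coNP-complete. This holds even for deterministic plants and metric tables.
\end{proposition}

\begin{proof}
A confusing path without repeated states certifies a violation. For hardness, we use the NP-complete Partition problem \cite{gj}: given positive integers $c_1,\dots,c_k$ with sum $2C$, decide whether some subfamily has sum $C$. Let the only attacks be $w(a_i,b_i)=w(b_i,a_i)=c_i$, and let the plant generate the prefixes of $\sigma_fa_1\cdots a_k\sharp^*$ and $b_1\cdots b_k\sharp^*$. A confusing path charges each $c_i$ to exactly one side, and every such choice is possible. Price at most $C$ is therefore attainable exactly when a partition exists.
\end{proof}

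\section{Lower Bounds under Unbalanced Costs}

In this section, we show that any failure of balance lets the two budgets compare two numbers. We then use this comparison to reduce satisfiability to verification.

We assume that $\Sigma_o$ contains five protected events $0,1,\sharp,\lambda,\rho$. The only column that contains a protected event $\pi$ is $(\pi,\pi,\pi)$. Thus two aligned strings have the same subsequence of protected events, and their $i$th protected events share a column. The \emph{price of a list} of string pairs is the least price obtained by concatenating one alignment of each pair. It does not depend on the order of the list.

\begin{proposition}\label{prop:gadget}
For every unbalanced table, there are string pairs $P_+$, $P_-$ and a positive integer $\kappa$ with the following property. A list of $i$ copies of $P_+$ and $j$ copies of $P_-$ has price at least
\[
\kappa(i+j)+\tfrac12|i-j|,
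\]
and its price is exactly $\kappa(i+j)$ when $i=j$. In each pair, both strings end in $0$, contain equally many $0$'s, and contain no other protected event.
\end{proposition}

\begin{proof}
Choose $(a,b)\in\Sigma_\varepsilon^2$ that has an alignment and whose lightest alignments all have positive imbalance. Neither $a$ nor $b$ is protected. Let $d$ be the least weight, and let $\alpha$ and $\beta$ be the least and greatest imbalance of a lightest alignment. Then $1\le\alpha\le\beta\le d$. Put $\Lambda=2d+1$.

An alignment of $(a,b)$ of weight $d+e$ has imbalance in $[\alpha-\Lambda e,\beta+\Lambda e]$. For $e=0$ this is the definition of $\alpha$ and $\beta$. For $e\ge1$ the interval contains $[-d-e,d+e]$. By symmetry, an alignment of $(b,a)$ of weight $d+e$ has imbalance at least $-\beta-\Lambda e$.

Now align $p$ copies of $(a,b)$ and $q$ copies of $(b,a)$, with total weight $(p+q)d+e$ and total imbalance $D$. Then $D\ge p\alpha-q\beta-\Lambda e$. Since $e\ge0$ and $|D|\ge D/\Lambda$, equation \eqref{eq:price} gives
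\begin{equation}\label{eq:kink}
2\pr\ge(p+q)d+\frac{\max\{0,\,p\alpha-q\beta\}}{\Lambda}.
\end{equation}
If $p\alpha=q\beta$, then $2\pr=(p+q)d$ is attained by lightest alignments of imbalance $\alpha$ for $(a,b)$ and $-\beta$ for $(b,a)$.

Put $\tau=\Lambda d$, $M=2(\tau+1)$, and $\kappa=M(\alpha+\beta)d/2$. Define the positive integers
\[
p_\pm=M\beta\pm\tau,\qquad q_\pm=M\alpha\mp(\tau+1)
\]
and the pairs
\[
P_\pm=\bigl((a0)^{p_\pm}(b0)^{q_\pm},\ (b0)^{p_\pm}(a0)^{q_\pm}\bigr).
\]
An alignment of $P_\pm$ splits at its $0$-columns into alignments of $(a,b)$ and $(b,a)$. Any columns after the last $0$ only add cost and can be dropped. For the whole list, the resulting counts $p,q$ satisfy
\begin{align*}
(p+q)d&=2\kappa(i+j)-(i-j)d,\\
p\alpha-q\beta&=(i-j)\bigl(\tau\alpha+(\tau+1)\beta\bigr).
\end{align*}
If $i\le j$, the first term of \eqref{eq:kink} equals $2\kappa(i+j)+d|i-j|$. If $i>j$, the second term is at least $2d(i-j)$, and the same lower bound results. If $i=j$, then $p\alpha=q\beta$ and the bound is attained.
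\end{proof}

This already gives an unconditional converse of Proposition~\ref{prop:window}.

\begin{corollary}
For an unbalanced table with a protected event and every $i\ge1$, some pair of strings has alignments, and each of its alignments of least price has a prefix with $|\imb|\ge i$.
\end{corollary}

\begin{proof}
Concatenate $i$ copies of $P_-$ and then $i$ copies of $P_+$. Every alignment splits into alignments of these pairs, so the least price is $2\kappa i$. Each half of an optimal alignment has price at least $\kappa i+i/2$. The side that pays this much in the second half pays at most $\kappa i-i/2$ in the first. The other side then pays at least $\kappa i+i/2$ in the first half.
\end{proof}

It is convenient to describe the hard plants by programs.

\begin{definition}
A \emph{register program} has $s$ registers with values in $[R]$, initially zero, and a finite set of control states, including an initial and a final one. A \emph{step} specifies a nonfinal control state, at most six registers with their required old values and their new values, a next control state, and an \emph{emitted} string pair. The two strings of an emitted pair may be empty; they avoid $\sharp,\lambda,\rho$ and have the same subsequence of protected events. The program may be nondeterministic, but it must have no infinite computation. A computation is \emph{accepting} if it reaches the final state, and its price is that of its list of emitted pairs.
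\end{definition}

Below, $s$, the number of control states, and the finite set of emitted pairs are constants, while $R$ grows. There are then $O(R^{12})$ steps.

\begin{proposition}\label{prop:sim}
From the steps of a register program, one can construct in time $O(R^{s/2+13})$ a deterministic live plant with $O(R^{s/2+13})$ states and a single unobservable transition. For every $C$, this plant is not $C$-diagnosable if and only if the program has an accepting computation of price at most $C$.
\end{proposition}

\begin{proof}
Give the steps $e$ distinct codes $\langle e\rangle\in\{0,1\}^+$ of a common length $O(\log R)$, and let $(u_e,v_e)$ be the pair emitted by $e$. Divide the registers as evenly as possible between a left and a right automaton. A \emph{base state} of either automaton consists of a control state and the values of its own registers.

For each base state of the left automaton and each step $e$ consistent with it, add a path labeled $\langle e\rangle u_e$ to the updated base state. Paths from the same base state share common prefixes of their codes. Add a $\lambda$-loop at every base state and a $\sharp$-loop at every base state with final control state. Build the right automaton in the same way, using $v_e$ and $\rho$. From a new initial state, a path labeled $\sigma_f0$ enters the left automaton and a transition labeled $0$ enters the right one. This plant is deterministic and live, and its size and construction time are $O(R^{\lceil s/2\rceil+12}\log R)$.

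($\Leftarrow$) Let both automata follow the accepting computation and then repeat $\sharp$. Codes align at no cost. The emitted pairs can be aligned with total price at most $C$, so diagnosability fails.

($\Rightarrow$) Take a confusing path of price at most $C$ and repeat its zero-cost cycle forever. This gives an infinite run in each automaton, and the two runs have the same sequence of protected events. In particular, neither uses $\lambda$ or $\rho$.

Suppose that the runs are at base states with the same nonfinal control state and have read equally many protected events. Both must next read a code, and the codes agree because they have equal length. Each automaton has checked its own registers, so the coded step is enabled in the program. After reading $u_e$ and $v_e$, the runs again share a control state and have read equally many protected events. By induction, they trace a computation. This computation is finite, so it reaches the final state, where both runs read $\sharp$.

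The columns between the end of one code and the start of the next code, or the first $\sharp$, align the corresponding emitted pair. The computation therefore has price at most $C$.
\end{proof}

The plant can be enlarged without changing the answer by inserting equally many further $0$-transitions at the start of both branches.

\begin{theorem}\label{thm:lower}
Assume Hypothesis~H, and let $\eta>0$. In each of the following cases, no algorithm decides $C$-diagnosability in time $O(n^{2+\gamma-\eta})$ on deterministic live plants with $C\le n^\gamma$.
\begin{enumerate}
\item The table is any fixed unbalanced table with five protected events, and $0<\gamma\le2$.
\item The table is any fixed table with five protected events, and $\gamma=0$.
\item The table is part of the input, and $\gamma>0$ is arbitrary. Here the hidden constant may depend on the size of the alphabet.
\end{enumerate}
\end{theorem}

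\begin{proof}
Suppose that such an algorithm exists; we may take $\eta\le1$. Let a branching program with $V$ variables and $m\ge V$ nodes be given. Fix an integer $k$, to be chosen in terms of $\gamma$ and $\eta$, and put
\begin{gather*}
c=\lfloor\gamma k\rfloor,\qquad K=2k+c,\\
B=2^{\lceil V/K\rceil},\qquad R=(m+1)B.
\end{gather*}
Instances with bounded $V$ are solved directly, so we may assume that $B$ exceeds any given constant. After adding dummy variables, divide the variables into $K$ blocks and identify the assignments of each block with $[B]$.

Our register program keeps the current node of the branching program in one register. To \emph{offer} a value for a block means the following: if the current node queries a variable of that block, follow one edge according to the offered value. There will be $m$ rounds, each offering one value for every block. Each round advances the node unless it is a sink. Hence, if all rounds offer the same values, the final node is the sink reached by that assignment. The task is to enforce this consistency with only $2k+O(1)$ registers.

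\emph{Case 1.} Here $c\le2k$. We use $2k-c$ \emph{resident} registers, each responsible for one block, and $c$ \emph{moving} registers, each responsible for two blocks. A moving register represents the values $(x,y)$ by running through $x,x+y,x+2y,\dots$. Six more registers hold the node, the round number, a loop counter, and an accumulator modulo $R^3$, which takes three registers. The program has four phases.

(i) Guess a value in $[B]$ for each resident register. For $i=1,\dots,c$, guess $x_i\in[B]$ into moving register $i$, and emit $x_iB^{c-i}$ copies of $P_+$ and $(B-1-x_i)B^{c-i}$ copies of $P_-$. The copies are emitted one at a time by nested loops. The loop counter runs through $[B-1]$ and is compared with $x_i$ to select the sign. Moving registers $i+1,\dots,c$ are not yet in use, and they run the $c-i$ inner loops over $[B]$.

(ii) In round $j=1,\dots,m$, offer the value of each resident register. For each moving register $i$, with current content $p$, guess $y_{ij}\in[B]$ such that $p-(j-1)y_{ij}\in[B]$. Offer $p-(j-1)y_{ij}$ and $y_{ij}$ for its two blocks. Replace $p$ by $p+y_{ij}$, and add $y_{ij}^2$ to the accumulator.

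(iii) For each moving register $i$, with content $p$, guess $y_i\in[B]$ such that $x_i'=p-my_i\in[B]$. Replace $p$ by $x_i'$, and subtract $my_i^2$ from the accumulator. After all $i$ have been processed, continue only if the accumulator is zero and the node is the accepting sink.

(iv) For $i=c,\dots,1$, emit $x_i'B^{c-i}$ copies of $P_-$ and $(B-1-x_i')B^{c-i}$ copies of $P_+$. The inner loops again use moving registers $i+1,\dots,c$, whose contents are no longer needed. Then accept.

A moving register never exceeds $(m+1)(B-1)<R$, each step involves at most six registers, and all loops are bounded. So this is a register program with $s=2k+6$. Set $C=2\kappa(B^c-1)$.

An accepting computation emits $2(B^c-1)$ copies of $P_+$ and $P_-$ in total. The number of copies of $P_+$ is
\[
B^c-1+\sum_{i=1}^c(x_i-x_i')B^{c-i}.
\]
By Proposition~\ref{prop:gadget} and uniqueness of base-$B$ expansions, the price is at most $C$ if and only if $x_i'=x_i$ for all $i$. Since $x_i'=x_i+\sum_jy_{ij}-my_i$, this says
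\begin{equation}\label{eq:mean}
\sum_{j=1}^my_{ij}=my_i\qquad(1\le i\le c).
\end{equation}
The integer represented by the accumulator has absolute value at most $cmB^2<R^3$. The test in phase (iii) therefore says
\begin{equation}\label{eq:squares}
\sum_{i,j}y_{ij}^2=m\sum_iy_i^2.
\end{equation}
Equations \eqref{eq:mean} and \eqref{eq:squares} give $\sum_{i,j}(y_{ij}-y_i)^2=0$, so $y_{ij}=y_i$ for all $i,j$. Moving register $i$ then holds $x_i+(j-1)y_i$ before round $j$, and it offers $(x_i,y_i)$ in every round. Hence an accepting computation of price at most $C$ yields a satisfying assignment. Conversely, guessing a satisfying assignment consistently passes all tests and gives price $C$.

\emph{Case 2.} Use the same program with $c=0$ and $C=0$. All blocks are resident and only empty pairs are emitted, so the table is irrelevant.

\emph{Case 3.} Let the only attacks be $w(a_i,b_i)=R^{i-1}$ for $1\le i\le c$. The pair $(a_i,b_i)$ has a single alignment, of cost $(R^{i-1},0)$. Keep $2k$ blocks in resident registers. In round $j$, offer these, and guess and offer a fresh value $y_{ij}\in[B]$ for each remaining block $i$. Add $y_{ij}^2$ to the accumulator, and emit $y_{ij}$ copies of $(a_i,b_i)$ and $B-y_{ij}$ copies of $(b_i,a_i)$.

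After the last round, guess $y_i\in[B]$ for each $i$ in turn. Subtract $my_i^2$, and emit $my_i$ copies of $(b_i,a_i)$ and $m(B-y_i)$ copies of $(a_i,b_i)$. Accept if the accumulator is zero and the node is the accepting sink. One extra register holds the current guess, so $s=2k+7$.

Set $C=mB\sum_{i=1}^cR^{i-1}<R^c$ and $e_i=\sum_jy_{ij}-my_i$. The left and right costs are $C\pm\sum_ie_iR^{i-1}$. Since $|e_i|<R$, the price is at most $C$ exactly when all $e_i$ vanish. This is \eqref{eq:mean}, and \eqref{eq:squares} again forces $y_{ij}=y_i$. As before, price at most $C$ is attainable exactly when the branching program is satisfiable.

\emph{Running time.} In all cases $s\le2k+7$. Apply Proposition~\ref{prop:sim} and enlarge the plant so that $R^{k+17}\le n=O(R^{k+17})$. The alphabet has constant size. If $\gamma>0$, then $C=O(R^{\gamma k})$, so $C\le n^\gamma$ for large $B$. If $\gamma=0$, then $C=0$.

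The plant fails to be $C$-diagnosable exactly when the branching program is satisfiable. Since $R\le2(m+1)2^{V/K}$, constructing the plant and running the assumed algorithm takes time $2^{\theta V}m^{O(1)}$, where
\[
\theta=\frac{(k+17)(2+\gamma-\eta)}{2k+\lfloor\gamma k\rfloor}.
\]
As $k\to\infty$, this tends to $1-\eta/(2+\gamma)<1$. A sufficiently large fixed $k$ contradicts Hypothesis~H.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix an alphabet containing a fault event, and a cost table with five protected events. Consider verification for deterministic plants, with $C$ part of the input. It takes time $O(n^2)$ if the table is balanced, and $O(n^4)$ if it is unbalanced. Under Hypothesis~H, the respective exponent cannot be lowered for any such table.
\end{corollary}

\begin{proof}
Here $\mu=O(n)$ and $W=O(1)$, so Theorems~\ref{thm:balanced} and~\ref{thm:linear} give the upper bounds. The lower bounds are Theorem~\ref{thm:lower} with $\gamma=0$ and $\gamma=2$.
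\end{proof}

The assumption on protected events cannot simply be dropped. Suppose that every observable event can be deleted. A reachable ending state can then be reached by deleting all outputs of two shortest plant runs, one faulty and one fault-free. A finite $C_{\min}$ is thus at most $2nW$, and Algorithm~\ref{alg} takes time $O(n^3)$ on deterministic plants for such a fixed table, balanced or not.

\section{Conclusions}

Tamper-tolerant diagnosability can be verified in time linear in the attack budget, and in time independent of the budget when the cost table is balanced. For fixed tables with five protected events, and under Hypothesis~H, balance is exactly the condition under which verification for deterministic plants stays quadratic. Every other such table requires exponent four.

Two questions remain. One is the best dependence on $W$ for balanced tables, where we have proved the upper bound $W^2$. The other is the classification of unbalanced tables that have no protected events.

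\end{document}
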